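# Polynomial games in the plane and the limits of semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parrilo showed that zero-sum polynomial games in which each player chooses a point of an interval are solved exactly by one semidefinite program. We prove that compact formulations, even approximate ones, cease to exist when a player has two degrees of freedom. Consider payoffs of degree six in each player's action, on any compact semialgebraic strategy set of dimension at least two. Every semidefinite description of the mixed strategies that is fixed independently of the payoff, and gives all values to a small accuracy $\varepsilon$, has size at least $\varepsilon^{-c}$ for an absolute constant $c>0$. It is therefore at most polynomially smaller than a plain discretization. The same holds for degree four in dimension at least three. For even-degree forms on spheres this gives a complete dichotomy: Hilbert's three cases have exact formulations, and every other case requires size $\varepsilon^{-\Theta(1)}$. We obtain the corresponding dichotomy for bipartite separable states, including the dimensions $3\times3$ and $2\times4$.

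## I. INTRODUCTION

In 1950, Kuhn and Tucker [12] asked for a general computational technique for zero-sum games with infinitely many pure strategies. They had in mind, in particular, the polynomial games of Dresher, Karlin, and Shapley [4]. Parrilo [16] gave an answer for polynomial games on intervals. A mixed strategy matters only through finitely many moments, and these range over a set described by linear matrix inequalities. The game is thus a single semidefinite program (SDP), whose size does not depend on the accuracy required.

For higher-dimensional strategy sets, [16] singles out the "Hilbert" games, where sum of squares (SOS) methods remain exact, and proposes approximations for the rest. Scheiderer [19] later proved that exact descriptions do not exist in general. This leaves the computational question open, because a set with no exact description may have extremely efficient approximate ones. A disk is not a polytope, yet a linear program of size $O(\log(1/\varepsilon))$ approximates it within $\varepsilon$ [1]. A similar construction for moment sets would extend Parrilo's solution to several variables for all practical purposes.

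We show that no such construction exists, already in the smallest cases not covered by Hilbert's theorem. For payoffs of degree at least six, a compact semialgebraic strategy set of dimension at most one has an exact formulation, and every other one requires size polynomial in $1/\varepsilon$. For even-degree forms on spheres, the dividing line is exactly Hilbert's list.

The lower bounds are unconditional, and allow arbitrary real coefficients and auxiliary variables. They concern formulations whose constraints on mixed strategies are chosen before the payoff is known, and they do not bound the running time of general algorithms. The exponent we obtain is very small. The content of the result is the separation between powers of $1/\varepsilon$ and powers of $\log(1/\varepsilon)$.

The paper is organized as follows. Section II defines the formulations, reviews earlier work, and proves the main results. Section III gives examples. Section IV extends the method to separable quantum states, and Section V lists some open questions.

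## II. SEMIDEFINITE FORMULATIONS OF POLYNOMIAL GAMES

### A. Problem setup

Let $\mathcal X$ be a nonempty compact subset of a Euclidean space. Let $\mathcal L$ be a finite-dimensional space of polynomial functions on $\mathcal X$ that contains the constants. Both players choose points of $\mathcal X$, and Player 2 pays Player 1 the amount $P(x,y)$, where $P\in\mathcal L\otimes\mathcal L$. We write $\|p\|$ and $\|P\|$ for supremum norms on $\mathcal X$ and $\mathcal X\times\mathcal X$. There are two main classes:

- *Semialgebraic games.* The set $\mathcal X\subset\mathbb R^n$ is semialgebraic, and $\mathcal L$ consists of the polynomials of degree at most $d$.
- *Spherical games.* The set $\mathcal X$ is the unit sphere of $\mathbb R^{n+1}$, and $\mathcal L$ consists of the forms of even degree $d$.

A mixed strategy acts on $\mathcal L$ by integration. These functionals form a compact convex set $\mathcal M\subset\mathcal L^*$, the *moment set*, and the value of the game is
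$$\operatorname{val}(P)=\max_{\nu\in\mathcal M}\min_{\mu\in\mathcal M}(\nu\otimes\mu)(P).$$

Let $\mathcal S^r$ be the space of real symmetric $r\times r$ matrices, and $\mathcal S^r_+$ the positive semidefinite cone. A set has a *semidefinite lift of size $r$* if it is an affine image of $\{\xi:L(\xi)\succeq0\}$, for an affine map $L$ from a finite-dimensional affine space to $\mathcal S^r$.

*Definition 2.1:* A *formulation* of size $r$ is a pair of nonempty sets $\mathcal C_1,\mathcal C_2\subset\{\nu\in\mathcal L^*:\nu(1)=1\}$ with semidefinite lifts of size $r$. It has *accuracy* $\varepsilon$ if
$$\Big|\sup_{\nu\in\mathcal C_1}\inf_{\mu\in\mathcal C_2}(\nu\otimes\mu)(P)-\operatorname{val}(P)\Big|\le\varepsilon\|P\|\qquad\text{for all }P\in\mathcal L\otimes\mathcal L .$$
It is *exact* if this holds with $\varepsilon=0$. We write $r(\varepsilon)$ for the least size of a formulation of accuracy $\varepsilon$.

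The SDP of [16] arises from such a pair by dualizing the inner problem, as do the relaxations of Laraki and Lasserre [13]. The sets $\mathcal C_i$ may be inner approximations, outer approximations, or neither. Our lower bounds use only $\mathcal C_1$. They therefore hold whatever the strategy set of Player 2, and for either order of the supremum and infimum.

Discretization gives an upper bound. Since $\mathcal L$ has finite dimension, every $p\in\mathcal L$ is $O(\|p\|)$-Lipschitz. Restricting both players to a net of mesh proportional to $\varepsilon$ thus changes the value by at most $\varepsilon\|P\|$. In both classes above, this gives a linear program showing that
$$r(\varepsilon)=O(\varepsilon^{-n}).\tag{1}$$

### B. Earlier results and approaches

Two theorems supply exact formulations. Hilbert [9] proved that all nonnegative forms of even degree $d$ in $n+1$ variables are SOS exactly when
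$$n=1,\qquad\text{or}\qquad d=2,\qquad\text{or}\qquad(n,d)=(2,4).\tag{2}$$
Scheiderer [18] proved that the closed convex hull of a semialgebraic set of dimension at most one has a semidefinite lift.

The closest negative result is Scheiderer's theorem [19] that, outside (2), the cone of nonnegative forms has no semidefinite lift. The same paper gives counterexamples over every semialgebraic set of dimension at least two. Fawzi [6] proved the analogue for separable states. These arguments use the smoothness of a lift near a generic point, and do not give a rate in $\varepsilon$.

Quantitative results are of two kinds. Degree bounds, from Stengle [21] to the recent papers [2], [22], concern particular SOS hierarchies. Lower bounds for arbitrary lifts of explicit polytopes were obtained by Lee, Raghavendra, and Steurer [14]. They have recently been strengthened [5], [11], and developed for separable states [7]. In these works the number of variables grows. We know of no earlier bound excluding size polynomial in $\log(1/\varepsilon)$ for ternary sextics, quaternary quartics, or separable states in dimensions $3\times3$ and $2\times4$.

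We share with [14], [5] the aim of replacing an arbitrary matrix-valued function by a polynomial of low degree. In the plane, this meets two difficulties.

First, averaging along lines gains only half a derivative, by the classical estimate for the Radon transform [15]. We average at many widely separated lengths inside a very thin strip, and change the norm at every step. The gains then accumulate.

Second, only one variable is left after averaging, and nonnegative univariate polynomials are SOS. So no single cross-section of the strip gives a contradiction. We instead compare different cross-sections, using a sextic that is small along a cuspidal cubic. This sextic is modeled on Stengle's examples [20], [21].

### C. From formulations to factorizations

The first step is an approximate version of the factorization theorem of Gouveia, Parrilo, and Thomas [8].

*Lemma 2.2:* Suppose there is a formulation of size $r$ and accuracy $\varepsilon>0$. Then there are matrices $A(p),B(x)\in\mathcal S^{r+1}_+$, defined for all nonnegative $p\in\mathcal L$ and all $x\in\mathcal X$, such that
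$$|\operatorname{tr}(A(p)B(x))-p(x)|\le3\varepsilon\|p\|.$$

*Proof:* Payoffs that depend only on $x$ give
$$\Big|\sup_{\nu\in\mathcal C_1}\nu(p)-\max_{\mathcal X}p\Big|\le\varepsilon\|p\|\qquad(p\in\mathcal L).$$
By separation, for each $x$ there is $\nu_x\in\mathcal C_1$ with $|\nu_x(p)-p(x)|\le2\varepsilon\|p\|$ for all $p$. Also, if $p\ge0$, then $\nu(p)+\varepsilon\|p\|\ge0$ on $\mathcal C_1$.

Write $\mathcal C_1=\pi(\{\xi:L(\xi)\succeq0\})$. After restricting $\xi$ to the affine hull of the feasible set and removing the common kernel of the matrices $L(\xi)$, the inequality is strictly feasible. Semidefinite duality then gives, for each $p\ge0$, an identity
$$\pi(\xi)(p)+\varepsilon\|p\|=\operatorname{tr}(A'L(\xi))+\alpha,\qquad A'\succeq0,\quad\alpha\ge0.$$
Take $A(p)=\operatorname{diag}(A',\alpha)$ and $B(x)=\operatorname{diag}(L(\xi_x),1)$, where $\xi_x$ is a feasible preimage of $\nu_x$. Pad with zeros if necessary. ■

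### D. A family of sextics

The hard payoffs are affine transforms of
$$F(T,Y)=(Y^2-T^3)^2+6T+5.$$
This polynomial is nonnegative on $\mathbb R^2$. For $T\ge0$ this is clear. For $T<0$ we have $F\ge T^6+6T+5\ge0$, by the arithmetic-geometric mean inequality. We will use the identities
$$F(-1,Y)=Y^4+2Y^2,\qquad F(T,\pm T^{3/2})=6T+5\quad(T\ge0).\tag{3}$$

Throughout, $K$ is a sufficiently large integer, which will be the size of the matrices. We fix
$$m=230,\quad N=K^2,\quad h=K^{-4},\quad\delta=K^{-12},\quad\lambda=K^{-74},\quad\eta=\lambda^m.\tag{4}$$
Asymptotic notation refers to $K\to\infty$. Implied constants are absolute, except that they may depend on $\mathcal X$ and $\mathcal L$ when these are present.

Define the rescaled sextic
$$f(T,Y)=(Y^2-T^3)^2+6\delta^5T+5\delta^6,$$
so that $f(\delta T,\delta^{3/2}Y)=\delta^6F(T,Y)$. Put $t_i=20i\delta$. Let $\mathcal F_K$ be the family of polynomials
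$$p_{i,u,b}(t,w)=f\Big(t-t_i-\delta,\ \frac{w-ut-b}{\eta}\Big),\qquad1\le i\le N,\quad0\le u\le2,\quad|b|\le\tfrac12 .$$
They are nonnegative on $\mathbb R^2$, and their coefficients are $O(\eta^{-4})$. Each has the form
$$p=\varphi^2+\ell,\tag{5}$$
where $\varphi+t^3$ is a quadratic polynomial with coefficients $O(\eta^{-2})$, and $\ell=\ell_0+\ell_1t$ with $|\ell_0|+|\ell_1|\le1$.

One more variable lowers the degree to four.

*Lemma 2.3:* For each $p\in\mathcal F_K$ there is a quartic $q$, nonnegative on $\mathbb R^3$ and with coefficients $O(\eta^{-4})$, such that $|q(t,w,t^2)-p(t,w)|\le\lambda/4$ for $|t|\le1$.

*Proof:* Write $e=\xi-t^2$, and set
$$D=(\varphi-te)^2+\eta^{-4}e^2,\qquad q(t,w,\xi)=D+\ell+\tfrac{\lambda}{8}(1+t^4).$$
The cubic term cancels in $\varphi-te$, so $q$ is a quartic. Only nonnegativity needs checking.

If $D\ge|\ell|$, then $q\ge0$. Otherwise, we use the Cauchy–Schwarz bound $\varphi^2\le(1+\eta^4t^2)D$ to obtain
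$$D+\ell\ge p-\eta^4t^2|\ell|\ge-2\eta^4(1+t^4).$$
Again $q\ge0$. ■

### E. The obstruction at the cusp

We first rule out factorizations in which the second factor is polynomial in $Y$. Its dependence on the other variable is arbitrary.

We use the matrix Fejér–Riesz theorem [17]. It states that a positive semidefinite trigonometric matrix polynomial of degree $k$ equals $\Phi\Phi^*$, for a square matrix polynomial $\Phi$ in $e^{\mathrm i\theta}$ of degree at most $k$.

*Lemma 2.4:* Let $R=K^{10}$. For large $K$, there are no matrices $A_1,\dots,A_N,W\in\mathcal S^K_+$ and polynomials $\Gamma_1,\dots,\Gamma_N:\mathbb R\to\mathcal S^K$ of degree at most $19$ such that, for all $i,j$ and all $|Y|\le R$,
$$0\preceq\Gamma_j(Y)\preceq W,\qquad\operatorname{tr}(A_iW)\le K^{74},$$
$$\big|\operatorname{tr}(A_i\Gamma_j(Y))-F(20(j-i)-1,\,Y)\big|\le K^{-1/2}.$$

*Proof:* Suppose they exist. By restricting to the range of $W$ and applying a congruence, we may assume that $W=I$ and that the matrices have order at most $K$. Factor
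$$\Gamma_j(R\sin(s/R))=\Phi_j(s)\Phi_j(s)^*,$$
where $\Phi_j$ has degree at most $19$ in $e^{\mathrm is/R}$. By Bernstein's inequality, differentiating such a function multiplies its supremum norm by at most $19/R$. In particular, $V_j=\Phi_j'(0)$ has operator norm at most $1$.

Fix $i\le j$, and put $T=20(j-i)-1$ and $g(s)=A_i^{1/2}\Phi_j(s)$. In the Frobenius norm,
$$\big|\,\|g(s)\|^2-F(T,R\sin(s/R))\big|\le K^{-1/2}.$$
Since $|T|=O(K^2)$, we have $\|g\|\le2R^2$ everywhere. Hence $\|g''\|=O(1)$ and $\|g'''\|=O(1/R)$.

Suppose first that $j=i$, and take $s=K^{-1/8}$. By (3), $\|g(0)\|\le K^{-1/4}$ and $\|g(s)\|\ge(\sqrt2-o(1))s$. Taylor's formula gives
$$\|A_i^{1/2}V_i\|=\|g'(0)\|\ge\frac{\|g(s)\|-\|g(0)\|}{s}-O(s)\ge1.\tag{6}$$

Suppose next that $j>i$, so that $T\ge19(j-i)$. Choose $s\in[T^{3/2},2T^{3/2}]$ with $R\sin(s/R)=T^{3/2}$. By (3), $\|g(\pm s)\|\le3\sqrt T$. Since $T^4=o(R)$, a central difference gives
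$$\|A_i^{1/2}V_j\|\le\frac{\|g(s)-g(-s)\|}{2s}+O\Big(\frac{s^2}{R}\Big)\le\frac3T+O\Big(\frac{T^3}{R}\Big)\le\frac{4}{19(j-i)}.\tag{7}$$

A standard determinant growth argument shows that this triangular pattern is impossible. For $1\le i\le N+1$, let
$$Z_i=K^{-75}I+\sum_{j=i}^NV_jV_j^*.$$
By (7) and the bound $\operatorname{tr}A_i\le K^{74}$, we have $\operatorname{tr}(A_iZ_{i+1})\le1/2$. By (6), $A_i\neq0$ and
$$\operatorname{tr}(A_iZ_i)\ge\operatorname{tr}(A_iZ_{i+1})+1\ge3\operatorname{tr}(A_iZ_{i+1})>0.$$
Thus $Z_{i+1}^{-1/2}Z_iZ_{i+1}^{-1/2}$ has an eigenvalue at least $3$, and all its eigenvalues are at least $1$. It follows that $\det Z_i\ge3\det Z_{i+1}$, and therefore
$$3^{K^2}\le\frac{\det Z_1}{\det Z_{N+1}}\le(1+K^{77})^K.$$
This is false for large $K$. ■

### F. Smoothing across a thin strip

We next show that an arbitrary factor has averages that are almost smooth across a suitable strip. Let $B:\mathbb R^2\to\mathcal S^K$ vanish outside $[-1,1]^2$ and be constant on each cell of a finite rectangular grid on this square. The mesh plays no role, and serves only to make all integrands below measurable.

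For $S\subset\mathbb R^2$ and $V\in\mathcal S^K$, define
$$\|V\|_S=\inf\Big\{\sum_k|c_k|\ :\ V=\sum_kc_kB(x_k),\ x_k\in S\Big\}.$$
This is a norm on the span of $B(S)$, and is infinite elsewhere. Enlarging $S$ can only decrease it.

Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$. Define lengths and slopes by
$$\tau_i=\lambda^{m+1-i},\qquad U_0=0,\qquad U_i=\sum_{k=1}^iu_k\lambda^{k-1}.$$
They satisfy
$$\tau_i(U_i-U_{i-1})=\eta u_i,\qquad0\le\tau_i(U_m-U_i)\le2\lambda\eta,\qquad\tau_1+\dots+\tau_i\le2\tau_i.\tag{8}$$

Fix a smooth even probability density $\psi$ supported in $[-1,1]$. Consider the commuting averaging operators
$$(\mathcal R_iG)(t,w)=\int_0^1G(t+\theta\tau_i,\ w+\theta\tau_iU_i)\,d\theta,$$
$$(\mathcal A_\kappa G)(t,w)=\int\psi(z)\,G(t,w+\eta\kappa z)\,dz.$$
Set $H_0=B$ and $H_i=(I-\mathcal A_h)\mathcal R_iH_{i-1}$. We measure $H_i(x)$ in the norm of the parallelogram
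$$S_i(x)=x+\{(a,aU_i+z)\ :\ 0\le a\le\tau_1+\dots+\tau_i,\ |z|\le6i\eta\}.$$
In particular, $S_0(x)=\{x\}$. Both $H_i$ and $S_i$ depend only on $u_1,\dots,u_i$.

*Lemma 2.5:* For every $t\in\mathbb R$ and $0\le i\le m$,
$$\mathbb E\int_{\mathbb R}\|H_i(t,w)\|^2_{S_i(t,w)}\,dw\le2K^{-i}.$$

*Proof:* We begin with the Radon transform estimate. Let $G\in L^2([0,1]\times\mathbb R)$ take values in a Euclidean space, and put
$$J_u(\omega)=\int_0^1\Big[G(\theta,\omega+u\theta)-\int\psi(z)\,G(\theta,\omega+u\theta+hz)\,dz\Big]d\theta.$$
Its Fourier transform in $\omega$ is
$$\widehat J_u(\xi)=(1-\widehat\psi(h\xi))\int_0^1\widehat G(\theta,\xi)\,e^{2\pi\mathrm i\xi u\theta}\,d\theta.$$
By Plancherel's theorem, the squared norm of the last integral, integrated over $u\in\mathbb R$, equals $|\xi|^{-1}\int_0^1|\widehat G(\theta,\xi)|^2d\theta$. Also $|1-\widehat\psi(h\xi)|\le\min(2,2\pi h|\xi|)$, so $|1-\widehat\psi(h\xi)|^2\le4\pi h|\xi|$. Therefore
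$$\int_0^1\!\int_{\mathbb R}|J_u(\omega)|^2\,d\omega\,du\le4\pi h\int_0^1\!\int_{\mathbb R}|G(\theta,\omega)|^2\,d\omega\,d\theta.\tag{9}$$
By John's theorem, every norm in dimension at most $K^2$ is within a factor $K$ of a Euclidean norm. So (9) holds for any such norm, with $4\pi hK^2$ in place of $4\pi h$.

We now use induction on $i$. The case $i=0$ holds because $\|B(x)\|_{\{x\}}\le1$ and $B$ vanishes for $|w|>1$.

For the inductive step, fix $u_1,\dots,u_{i-1}$ and a point $w_0\in\eta\mathbb Z$. Write
$$x(\theta,\omega)=(t+\theta\tau_i,\ w_0+\theta\tau_iU_{i-1}+\eta\omega).$$
Let $G(\theta,\omega)=H_{i-1}(x(\theta,\omega))$ for $\omega\in[-1,3]$, and let $G=0$ otherwise. The first identity in (8) shows that
$$H_i(t,w_0+\eta\omega)=J_{u_i}(\omega)\qquad(0\le\omega\le1).$$

Consider the set
$$S=(t,w_0)+\{(a,aU_{i-1}+z)\ :\ 0\le a\le\tau_1+\dots+\tau_i,\ |z|\le(6i-3)\eta\}.$$
It has three properties:

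- It does not depend on $u_i$.
- It contains $S_{i-1}(x(\theta,\omega))$ for $\theta\in[0,1]$ and $\omega\in[-1,3]$.
- It is contained in $S_i(t,w_0+\eta\omega)$ for $\omega\in[0,1]$. Indeed, moving the base point changes $z$ by at most $\eta$, and changing the slope to $U_i$ changes it by at most $2\eta$, by (8).

Apply (9) in the norm $\|\cdot\|_S$ and use the two inclusions. With each $H_k(x)$ measured in the norm of $S_k(x)$, we obtain
$$\mathbb E_{u_i}\int_0^1\|H_i(t,w_0+\eta\omega)\|^2d\omega\le4\pi hK^2\int_0^1\!\int_{-1}^3\|H_{i-1}(x(\theta,\omega))\|^2\,d\omega\,d\theta.$$
Sum over $w_0\in\eta\mathbb Z$. The intervals on the right cover each vertical line four times, so
$$\mathbb E_{u_i}\int\|H_i(t,w)\|^2dw\le16\pi hK^2\int_0^1\!\int\|H_{i-1}(t+\theta\tau_i,w)\|^2\,dw\,d\theta.$$
Since $16\pi hK^2\le1/K$, averaging over $u_1,\dots,u_{i-1}$ completes the induction. ■

### G. The lower bound

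Together, the last two lemmas exclude all factorizations of size $K$.

*Proposition 2.6:* For large $K$, there are no maps $A:\mathcal F_K\to\mathcal S^K_+$ and $B:[-1,1]^2\to\mathcal S^K_+$ such that
$$|\operatorname{tr}(A(p)B(x))-p(x)|\le\lambda\qquad\text{for all }p\text{ and }x.$$

*Proof:* Suppose they exist. The members of $\mathcal F_K$ have a common Lipschitz constant on the square. We may therefore make $B$ constant on the cells of a fine grid, at the cost of increasing the error to $2\lambda$. Extend $B$ by zero.

*Step 1: choice of a strip.* Put $u=U_m$, and let $b$ be uniform on $[-\frac12,\frac12]$, independently of the $u_i$. Write $x_j(Y)=(t_j,\ ut_j+b+\eta Y)$. Integrating first over $b$ and applying Lemma 2.5, we see that the following inequality holds in expectation:
$$\sum_{j=1}^N\int_{-2}^2\|H_m(x_j(Y))\|^2_{S_m(x_j(Y))}\,dY\le8NK^{-m}.\tag{10}$$
Fix $u_1,\dots,u_m,b$ for which it holds, and put $A_i=A(p_{i,u,b})$. The parallelograms in (10) all lie in the strip
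$$\Sigma=\{(t,w)\ :\ 0\le t\le\tfrac1{10},\ |w-ut-b|\le(6m+2)\eta\}\subset[-1,1]^2.$$
Hence (10) also holds in the norm $\|\cdot\|_\Sigma$. On $\Sigma$, the polynomials $p_{i,u,b}$ are $O(1)$.

Let $W_0$ maximize the determinant over the convex hull of $B(\Sigma)$, with all matrices restricted to the sum of their ranges. Optimality gives $\operatorname{tr}(W_0^{-1}B(x))\le K$ for $x\in\Sigma$. Thus $W=KW_0$ satisfies $B(x)\preceq W$ on $\Sigma$. It follows that
$$\operatorname{tr}(A_iW)=O(K),\qquad\text{and}\qquad\|V\|_\Sigma\le1\ \Longrightarrow\ -W\preceq V\preceq W.\tag{11}$$

*Step 2: averaging.* Define
$$Q_j(Y)=(\mathcal A_\lambda\mathcal R_m\cdots\mathcal R_1B)(x_j(Y)).$$
Let $|Y|\le1$. By (8), $Q_j(Y)$ is an average of values of $B$ at points $(t,w)\in\Sigma$ with
$$|t-t_j|\le2\lambda,\qquad\Big|\frac{w-ut-b}{\eta}-Y\Big|\le(2m+1)\lambda.$$
Therefore $0\preceq Q_j(Y)\preceq W$, $\|Q_j(Y)\|_\Sigma\le1$, and
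$$\operatorname{tr}(A_iQ_j(Y))=f(t_j-t_i-\delta,\,Y)+O(\lambda).\tag{12}$$

*Step 3: polynomial approximation.* Let $E_j(Y)=(\mathcal A_\lambda H_m)(x_j(Y))$. By (10) and the Cauchy–Schwarz inequality, for $|Y|\le1$,
$$\|E_j(Y)\|_\Sigma=O\big(\lambda^{-1/2}(NK^{-m})^{1/2}\big)=O(K^{-77}).$$

The operator $I-(I-\mathcal A_h)^m$ is a linear combination of $\mathcal A_h,\dots,\mathcal A_h^m$. Hence
$$Q_j(Y)-E_j(Y)=\int\chi(z)\,Q_j(Y+hz)\,dz,$$
where $\chi$ is a smooth function supported in $[-m,m]$ and independent of $K$. For $|Y|\le h^2$, the twentieth derivative of the right side has $\Sigma$-norm $O(h^{-20})$. Its Taylor polynomial $\Pi_j$ of degree $19$ at $0$ therefore approximates it on this interval within $O(h^{20})=O(K^{-80})$. We conclude that
$$\|Q_j(Y)-\Pi_j(Y)\|_\Sigma\le\lambda\qquad(|Y|\le h^2).$$
By (11), on the same interval,
$$0\preceq Q_j(Y)\preceq\Pi_j(Y)+\lambda W\preceq Q_j(Y)+2\lambda W\preceq2W.\tag{13}$$

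*Step 4: rescaling.* Put $\Gamma_j(Y)=\Pi_j(\delta^{3/2}Y)+\lambda W$, and note that $h^2\delta^{-3/2}=K^{10}$. For $|Y|\le K^{10}$, equations (11)–(13) give $0\preceq\Gamma_j(Y)\preceq2W$ and
$$\operatorname{tr}\big(\delta^{-6}A_i\Gamma_j(Y)\big)=F(20(j-i)-1,\,Y)+O(K\lambda\delta^{-6}).$$
The error is $O(1/K)$. Moreover, $\operatorname{tr}(\delta^{-6}A_i\cdot2W)=O(K^{73})$. Thus $\delta^{-6}A_i$, $2W$, and $\Gamma_j$ contradict Lemma 2.4. ■

We can now state the main results. In both, one may take $c=10^{-5}$.

*Theorem 2.7:* Consider semialgebraic games of degree $d$ on a nonempty compact semialgebraic set $\mathcal X\subset\mathbb R^n$.

1. If $\dim\mathcal X\le1$, there is an exact formulation.
2. If $\dim\mathcal X\ge2$ and $d\ge6$, or if $\dim\mathcal X\ge3$ and $d\ge4$, then $\varepsilon^{-c}\le r(\varepsilon)\le O(\varepsilon^{-n})$ for all sufficiently small $\varepsilon>0$.

*Proof:* The moment set is the convex hull of a polynomial image of $\mathcal X$, so the first part is Scheiderer's theorem [18]. The upper bound in the second part is (1).

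Suppose that $\dim\mathcal X\ge2$ and $d\ge6$. Some coordinate projection of $\mathcal X$ to $\mathbb R^2$ has nonempty interior, so there is an affine map $\pi$ with $\pi(\mathcal X)\supset[-1,1]^2$. Choose a preimage in $\mathcal X$ of each point of the square. For $p\in\mathcal F_K$, the polynomial $p\circ\pi$ is nonnegative, belongs to $\mathcal L$, and has norm $O(\eta^{-4})=O(K^{68080})$.

Take $K=\lfloor\varepsilon^{-1/70000}\rfloor$. If $r(\varepsilon)+1\le K$, then Lemma 2.2 gives a factorization of $\mathcal F_K$ of size $K$, with error $O(\varepsilon\eta^{-4})=o(\lambda)$. This contradicts Proposition 2.6. Hence $r(\varepsilon)\ge K\ge\varepsilon^{-c}$ for small $\varepsilon$.

If $\dim\mathcal X\ge3$ and $d\ge4$, choose an affine map with $\pi(\mathcal X)\supset[-1,1]^3$ instead. Use preimages of the points $(t,w,t^2)$ and the quartics of Lemma 2.3. The error is then at most $\lambda/4+o(\lambda)$, and the same conclusion follows. ■

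*Theorem 2.8:* Consider spherical games in $n+1\ge2$ variables, of even degree $d\ge2$. In Hilbert's cases (2) there is an exact formulation. In every other case, $\varepsilon^{-c}\le r(\varepsilon)\le O(\varepsilon^{-n})$ for all sufficiently small $\varepsilon>0$.

*Proof:* In the cases (2), duality shows that $\mathcal M$ consists of the functionals with $\nu(1)=1$ and $\nu(g^2)\ge0$ for all forms $g$ of degree $d/2$. This is a linear matrix inequality.

Otherwise, either $n\ge2$ and $d\ge6$, or $n\ge3$ and $d\ge4$. Homogenize the members of $\mathcal F_K$, respectively the quartics of Lemma 2.3, to degree $d$. Since $d$ is even, the resulting forms are nonnegative, and their norms are $O(\eta^{-4})$.

Put $x=(1,t,w,0,\dots,0)$, respectively $x=(1,t,w,t^2,0,\dots,0)$. Apply Lemma 2.2 at the point $x/|x|$, and multiply the factor $B(x/|x|)$ by $|x|^d\le2^d$. The proof now ends as for Theorem 2.7. ■

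## III. EXAMPLES

The following examples show what the bounds exclude. In each, $\varepsilon$ is sufficiently small.

*Example 3.1:* Let $\mathcal V$ be any finite-dimensional space of real functions on $[-1,1]^2$. Suppose that $p+\varepsilon$ is a sum of squares of elements of $\mathcal V$ for every nonnegative sextic $p$ with $\|p\|\le1$. Then $\dim\mathcal V\ge\varepsilon^{-c}$.

To see this, let $\beta(x)$ list a basis of $\mathcal V$, and put $B(x)=\beta(x)\beta(x)^T$. Let $A(p)$ be $\|p\|$ times a Gram matrix of $p/\|p\|+\varepsilon$. Proposition 2.6 then applies as in Theorem 2.7.

Putinar and Schmüdgen certificates of bounded degree have this form, since square roots of the constraints can be absorbed into $\mathcal V$. So do bounded-degree certificates with a fixed positive denominator, and certificates built from a fixed space of splines or wavelets. No choice of basis makes the worst-case error decrease faster than a fixed power of its size.

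*Example 3.2:* Restrict the players to an equally spaced $k\times k$ grid on the square, with $d=6$. The moment set is a polytope of dimension at most $27$. Any lift of it is a formulation of accuracy $O(1/k)$ for the continuous game, so it has size $\Omega(k^c)$. In contrast, the corresponding polytope for $k$ equally spaced points of an interval has a linear programming lift of size $O(\log^3k)$ [3].

*Example 3.3:* Trigonometric games with one angle per player have exact formulations [16]. With two angles, the strategy set is a torus in $\mathbb R^4$. Theorem 2.7 shows that payoffs of degree six in the sines and cosines of each player's angles already require size $\varepsilon^{-\Theta(1)}$.

## IV. EXTENSIONS AND GENERALIZATIONS

Proposition 2.6 applies whenever nonnegative elements of $\mathcal L$, of norm polynomial in $K$, can reproduce the family (5) closely enough. We carry this out for games in which a player prepares two unentangled quantum systems.

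Let $\mathcal X$ be the product of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$. Let $\mathcal L$ consist of the functions $(a,v)\mapsto(a\otimes v)^*H(a\otimes v)$, with $H$ Hermitian. The moment set is the set of *separable states*. For fixed $n_1,n_2$, the norm dual to $\|\cdot\|$ is equivalent to the trace norm.

*Theorem 4.1:* Let $n_1,n_2\ge2$. If $n_1+n_2\le5$, there is an exact formulation. Otherwise $r(\varepsilon)=\varepsilon^{-\Theta(1)}$ as $\varepsilon\to0$. In particular, for small $\varepsilon$, any semidefinite lift of a set of states within Hausdorff distance $\varepsilon$ of the separable states, in trace norm, has size at least $\varepsilon^{-c'}$, where $c'=10^{-6}$.

*Proof:* For $n_1+n_2\le5$, a state is separable exactly when its partial transpose is positive semidefinite [10]. In the other cases, discretization gives the upper bound. For the lower bound, we may ignore extra coordinates and exchange the factors, so it suffices to treat $(3,3)$ and $(2,4)$.

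Put $\gamma=\eta^5$ and $M=K^{75}$, and number coordinates from zero. To each $(t,w)\in\mathbb R^2$ we attach a *reference pair* $(a,v)$, and we give forms $e_k$ that vanish on all reference pairs.

For $(3,3)$, take $a=(1,t,w)$ and $v=(1,t,w+\gamma t^2)$, with
$$e_1=a_0v_1-a_1v_0,\qquad e_2=a_0v_2-a_2v_0-\gamma a_1v_1.$$
Let $e_3,e_4$ be the same expressions with $\bar v$ in place of $v$.

For $(2,4)$, put $\zeta=t+\mathrm i\gamma w$. Take $a=(1,\zeta)$ and $v=(1,t,w,\bar\zeta^{\,2})$, with
$$e_1=a_0(v_1+\mathrm i\gamma v_2)-a_1v_0,\qquad e_2=\bar a_0(v_1-\mathrm i\gamma v_2)-\bar a_1v_0,$$
$$e_3=\bar a_0v_3-\bar a_1(v_1-\mathrm i\gamma v_2).$$

In both cases $|e|^2=\sum_k|e_k|^2$ belongs to $\mathcal L$. We need two facts.

*(a)* Suppose that $a_0=v_0=1$ and $|a|,|v|\le M$. Put $t=\operatorname{Re}a_1$, and put $w=\operatorname{Re}a_2$ in the first case and $w=\operatorname{Re}v_2$ in the second. Then $(a,v)$ is within $O(M|e|/\gamma)$ of the reference pair of $(t,w)$.

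In the first case, $e_1$ and $e_3$ give $a_1,v_1=t+O(|e|)$. Then $e_2$ and $e_4$ show that both $v_2$ and $\bar v_2$ equal $a_2+\gamma t^2+O(M|e|)$. In the second case, $e_1$ and $e_2$ give $v_1=t+O(|e|)$ and $\gamma v_2=\operatorname{Im}a_1+O(|e|)$. Then $e_3$ gives $v_3=\bar a_1^2+O(M|e|)$. These relations imply (a).

*(b)* For $\varphi$ as in (5), there is a bilinear form $\Psi(a,v)$ with coefficients $O(\eta^{-2}\gamma^{-2})$ that equals $\varphi(t,w)+O(\gamma\eta^{-2}M^3)$ on reference pairs with $|t|,|w|\le M$.

In the first case, the products $a_jv_k$ span $1,t,w,t^2,tw,t^3$ and $w^2+\gamma wt^2$. In the second, they span all polynomials of degree at most two, together with $\zeta\bar\zeta^{\,2}=t^3+O(\gamma M^3)$. In both cases the linear combinations needed have coefficients $O(\gamma^{-2})$. This proves (b).

For $p=\varphi^2+\ell\in\mathcal F_K$, define $\tilde p\in\mathcal L$ by the homogeneous formula
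$$\tilde p=|\Psi|^2+\big(\ell_0|a_0|^2+\ell_1\operatorname{Re}(a_1\bar a_0)\big)|v_0|^2+M^{-1}|a|^2|v|^2+\gamma^{-9}|e|^2.$$
We claim that $\tilde p\ge0$. Suppose that $\tilde p(a,v)<0$. Then $a_0v_0\ne0$, and we may scale so that $a_0=v_0=1$. The second term is at least $-|a|$. This forces $|a|,|v|\le M$ and $|e|^2\le M\gamma^9\le\gamma^8$.

By (a) and (b),
$$\Psi(a,v)=\varphi(t,w)+O\big(\eta^{-2}M^3(\gamma+\gamma^{-3}|e|)\big)=\varphi(t,w)+O(\eta^3M^3).$$
Since $\varphi(t,w)=O(\eta^{-2}M^3)$, we get $|\Psi|^2=\varphi^2+O(\eta M^6)=\varphi^2+o(1/M)$. Therefore
$$\tilde p(a,v)\ge p(t,w)+1/M-o(1/M)>0,$$
a contradiction.

On reference pairs with $(t,w)\in[-1,1]^2$, the same estimates give $\tilde p=p+O(1/M)=p+o(\lambda)$. These pairs have bounded norm, and $\|\tilde p\|=O(\eta^{-45})=O(K^{765900})$.

Take $K=\lfloor\varepsilon^{-1/800000}\rfloor$. Apply Lemma 2.2 at the normalized reference pairs, and multiply the factors $B$ by $|a|^2|v|^2$. If $r(\varepsilon)+1\le K$, this gives a factorization of $\mathcal F_K$ with error $o(\lambda)$, contrary to Proposition 2.6. Hence $r(\varepsilon)\ge K$.

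Finally, a set within trace distance $\varepsilon$ of $\mathcal M$, used for both players, gives a formulation of accuracy $O(\varepsilon)$. The last assertion follows. ■

## V. CONCLUSIONS AND FUTURE WORK

We have determined how far the semidefinite solution of polynomial games extends, for formulations that are fixed independently of the payoff. For semialgebraic games of degree at least six, it extends exactly to strategy sets of dimension at most one. For even-degree forms on spheres, it extends exactly to Hilbert's cases. Beyond these boundaries, the best formulation and the matrix game obtained by discretization have polynomially related sizes.

Two questions remain. We have not tried to optimize the exponent, and its true value is unknown even for sextics on the square. Also, Theorem 2.7 does not cover degrees below six on surfaces, or below four in higher dimension. In those cases the answer can depend on the geometry of the strategy set. Quartic games on the square are a natural next case.
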